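# CONVERTING BETWEEN EXPERT PRIORS AND DECAYING GAUSSIAN PROCESS MEANS VIA SHARP POINTWISE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expert knowledge in Bayesian optimization (BO) is usually a distribution for the location of the optimum. `DynMeanBO` places this knowledge in the Gaussian process mean and lets the mean decay. However, a mean is measured in units of the objective and a belief in units of probability. We determine the conversion between them at every point of the search space. For every Hölder kernel of constant variance that separates points, we recover the depth of the mean below its maximum from the law of the maximizer. The formula has leading constant one, uniformly over all means and points, and it characterizes the beliefs that a bounded mean can express. For Matérn and squared exponential kernels, multiplying the mean by $\gamma$ raises small probabilities to the power $\gamma^2$, with an explicit error. A belief that vanishes like $\exp(-|x-x_0|^{-a})$ at an interior point can be expressed by a bounded mean exactly when $a<2\min(\nu,2)$, where $\nu$ is the kernel smoothness.

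## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of an expensive function with a probabilistic surrogate, most often a Gaussian process (GP). Practitioners frequently have an opinion about where the maximum lies, and several methods accept this opinion as a distribution $\pi$ on the search space (Hvarfner et al., 2022; 2024).

`DynMeanBO` (Anonymous) takes the GP mean to be $A\pi+B$ and multiplies it by a weight $\gamma_n\to0$. The resulting surrogate holds its own belief about the optimum, namely the law of the maximizer of a sample path. This raises a question: **how far must the mean be lowered at a point to express a given disbelief, and how much of that disbelief survives the decay?**

The first half determines the scope of mean decay, whose convergence analysis needs a bounded mean. The second half gives a decay schedule its probabilistic meaning. Both concern places where the maximizer is rarely found, so estimates that average over the belief cannot answer them.

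The contributions of this paper are as follows:

- We give a recursion, involving only the belief and the kernel, that recovers the depth of the mean at each point with leading constant one (Theorem 1).
- We show that decay by $\gamma$ tempers the belief with exponent $\gamma^2$, uniformly over all means and sets (Theorem 2).
- We bound the depth on both sides by explicit series of ball probabilities (Theorem 3).
- We find the exact threshold for beliefs that vanish at a point, and show that a Gaussian belief of width $w$ requires depth of order $1/w$ (Section 5).

## 2 BACKGROUND

**Notations.** The search space is $\mathcal X=[0,1]^d$ with the maximum norm $|\cdot|$. We write $B(x,r)$ for a closed ball in $\mathcal X$ and $S^r$ for the closed $r$-neighborhood of $S$ in $\mathcal X$. The letters $\pi,\mu,q$ denote probability measures on $\mathcal X$, and $\mu(g)=\int g\,d\mu$. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on the kernel and on $d$.

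### 2.1 Gaussian Process

Let $G$ be a centered GP with kernel $k$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|$ and closed unit ball $\mathcal H_1$. We call $k$ **regular** if $k(x,x)=1$ and, for some $b>0$,
$$0<1-k(x,y)\le C|x-y|^b\qquad(x\ne y).$$
Then $G$ has continuous paths. We call $k$ **standard** if it is an isotropic Matérn kernel of smoothness $\nu\in(0,\infty)$ or the squared exponential (SE) kernel, for which we set $\nu=\infty$. Standard kernels have unit variance and any lengthscale, and they are regular. For them, put $s=\min(\nu,2)$.

The maximum mean discrepancy is
$$\|\mu-q\|=\sup_{h\in\mathcal H_1}\big(\mu(h)-q(h)\big)\le2 .$$

### 2.2 Dynamic Mean

A **mean** is an upper semicontinuous function $m:\mathcal X\to[-\infty,\infty)$ that is not identically $-\infty$. Its **depth** is
$$D_m(x)=\max m-m(x)\in[0,\infty].$$
At iteration $n$, `DynMeanBO` uses $\gamma_nm+(1-\gamma_n)\mu_0$ with $\gamma_n=e^{-\lambda(n-N_0)}$. We take the baseline $\mu_0$ to be constant, as is usual. It then has no effect on maximizers.

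### 2.3 Expert Prior

The **implied belief** $\pi_m$ is the law of the maximizer of $m+G$. The following lemma combines standard arguments, recalled in Appendix A.

**Lemma 1.** *Let $k$ be regular. For every mean $m$, the maximizer of $m+G$ is almost surely unique. Every probability measure on $\mathcal X$ equals $\pi_m$ for some mean $m$.*

We measure disbelief in a set $S$ by its **rarity**
$$R_m(S)=\sqrt{2\log\big(1/\pi_m(S)\big)}\in[0,\infty].$$

## 3 RELATED WORK

Prior-informed BO methods insert the belief in different places. πBO (Hvarfner et al., 2022) multiplies the acquisition function by a decreasing power of $\pi$. ColaBO (Hvarfner et al., 2024) reweights sample paths. `DynMeanBO` modifies the mean and examines the choice of $A$ and $\lambda$ empirically, without computing the implied belief.

On a finite set, recovering $m$ from $\pi_m$ is the inversion problem of discrete choice (Hotz & Miller, 1993; Norets & Takahashi, 2013). Chiong et al. (2016) identify it with optimal transport, which is the idea behind Lemma 1. For Gumbel perturbations the inverse is $m=\log\pi$, also on continuous spaces (Maddison et al., 2014), and scaling by $\gamma$ gives the power $\gamma$. For GPs, existing results concern uniqueness of the maximizer (Kim & Pollard, 1990; Pimentel, 2014), continuity of its distribution function (Cattaneo et al., 2025), and the size of the set of near-maximizers (Ota, 2026).

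The closest quantitative theory concerns Fernique's functional (Fernique, 1981), whose value at $\pi_m$ is $\mathbb E\max(m+G)-\pi_m(m)$. It is known up to universal constants through majorizing measures and rate-distortion integrals (Talagrand, 1987; Liu, 2025; 2026; van Handel, 2025). These dimension-free results control an average of $m$. However, $\pi_m(D_m)\le\mathbb E\max G$ for every mean, so this average cannot tell a bounded mean from an unbounded one. Classical large deviations (Dembo & Zeitouni, 1998) do describe rare events, but for a fixed mean and a fixed set as the noise vanishes. Our bounds hold at fixed noise level, for all means and at all scales.

We borrow several ideas. Pairing Borell's inequality with the Cameron–Martin formula is standard in GP theory (van der Vaart & van Zanten, 2008). Our recursion uses a barycentric transport cost in the sense of Gozlan et al. (2017). It was suggested by the fact that a convex function bounded below is determined, up to a constant, by its slopes (Pérez-Aros et al., 2021).

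## 4 METHODOLOGY

Section 4.1 constructs a depth from a belief, and Section 4.2 constructs a rarity from a mean. Section 4.3 states how accurate the two constructions are.

### 4.1 Belief-based Depth Functional

Given $\pi$, set $V_0=0$ and
$$V_j(x)=\inf_{\mu\,\le\, e^{j^4/2}\pi}\Big\{\mu(V_{j-1})+j^2\,\|\delta_x-\mu\|\Big\},\qquad \Gamma_\pi(x)=\sup_{j}V_j(x).\tag{1}$$
The infimum is over probability measures. Each step is a convex program, and each $V_j$ is continuous.

An event of probability $e^{-t^2/2}$ allows a sample path to move by about $t$ in RKHS norm. Such a move changes the difference between the value at $x$ and the $\mu$-average by at most $t\|\delta_x-\mu\|$. Recursion (1) accumulates these changes along the levels $t=1,4,9,\dots$.

### 4.2 Steering Cost of a Mean

The **steering cost** of a set is the size of the smallest RKHS perturbation that moves a maximizer into it:
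$$\tau_m(S)=\inf\{\|h\|:\ m+h\text{ has a maximizer in }S\}.$$
This is a deterministic quantity, and $\tau_{\gamma m}=\gamma\tau_m$ for $\gamma>0$.

### 4.3 Theoretical Analysis

Complete proofs are in Appendices B, C and D.

**Depth from belief.** The first result needs no regularity of the mean beyond semicontinuity.

**Theorem 1** (Pointwise inversion formula)**.** *Let $k$ be regular. There is a constant $C$ such that, for every mean $m$, every $x\in\mathcal X$ and every $\eta\in(0,1)$, with $\pi=\pi_m$,*
$$(1-\eta)\,\Gamma_\pi(x)-C\eta^{-2}\ \le\ D_m(x)\ \le\ (1+\eta)\,\Gamma_\pi(x)+C\eta^{-2}.$$
*Thus $D_m$ and $\Gamma_\pi$ are infinite at the same points, and elsewhere*
$$|D_m-\Gamma_\pi|\le C\big(1+\Gamma_\pi^{2/3}\big).$$
*A belief $\pi$ is implied by a bounded mean if and only if $\sup_x\Gamma_\pi(x)<\infty$.*

**Belief under decay.** Rarity and steering cost agree once the set is slightly enlarged. The error is only polylogarithmic in the size of the enlargement.

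**Theorem 2** (Decay tempers the belief)**.** *Let $k$ be standard. There is a constant $C$ such that, with $E(r)=C\log^2(e/r)$, every mean $m$, nonempty closed set $S$ and $r\in(0,1]$ satisfy*
$$R_m(S^r)\le\tau_m(S)+E(r),\qquad \tau_m(S^r)\le R_m(S)+E(r).\tag{2}$$
*Consequently, for every $\gamma>0$,*
$$\begin{aligned}R_{\gamma m}(S^{2r})&\le\gamma R_m(S)+(1+\gamma)E(r),\\ \gamma R_m(S^{2r})&\le R_{\gamma m}(S)+(1+\gamma)E(r).\end{aligned}\tag{3}$$

Multiplying a rarity by $\gamma$ raises the probability to the power $\gamma^2$. In the sense of (3), `DynMeanBO` therefore tempers its implied belief with exponent $e^{-2\lambda(n-N_0)}$. An exponent of order $1/n$, as in πBO, corresponds to $\gamma_n$ of order $n^{-1/2}$. The enlargement in (2) is necessary: for $m=0$, a point that is not an atom has zero steering cost and infinite rarity.

**Explicit bounds.** For $\beta>0$, define two series that depend only on the belief:
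$$W_\beta(x)=\sum_{j\ge0}2^{-j\beta}R_m\big(B(x,2^{-j})\big),\qquad W^*_\beta(x)=\sum_{j\ge0}2^{-j\beta}\sup_{y\in B(x,6\cdot2^{-j})}R_m\big(B(y,2^{-j})\big).$$

**Theorem 3** (Depth from ball probabilities)**.** *Let $k$ be standard. The following bounds hold for every mean $m$, with constants that may also depend on $\beta$ and $r_0$.*

*(a) For every $x$, $\ W_s(x)\le C(1+D_m(x))$.*

*(b) If $\beta\le\nu$ and $\beta<1$, then $D_m(x)\le C(1+W_\beta(x))$ for every $x$.*

*(c) Let $\beta=s$ if $\nu\neq2$, and let $\beta<2$ if $\nu=2$. Then $D_m(x)\le C(1+W^*_\beta(x))$ for every $x$ at distance at least $r_0>0$ from the boundary.*

*In particular, $1+D_m\asymp1+W_\nu$ on all of $\mathcal X$ when $\nu<1$.*

## 5 EXAMPLES

We apply the theory to two families of expert priors. The proofs are in Appendix E.

### 5.1 Gaussian Expert Prior

**Corollary 1.** *Let $k$ be standard and $x_0\in\mathcal X$. If $\pi_m$ has density proportional to $\exp(-\|x-x_0\|_2^2/2w^2)$ on $\mathcal X$, then $\sup D_m\asymp1/w$ as $w\to0$.*

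By comparison, $A\pi+B$ has maximal depth of order $Aw^{-d}$, which is the right order only if $A\asymp w^{d-1}$. For narrow priors, the default $A=1$ of `DynMeanBO` is too deep when $d\ge2$. Normalizing $\pi$ to a fixed height is too shallow.

### 5.2 Expert Prior That Excludes a Point

**Corollary 2.** *Let $k$ be standard, and let $\pi$ have density proportional to $\exp(-|x-x_0|^{-a})$, where $a>0$.*

*(a) If $x_0$ is interior, $\pi$ is implied by a bounded mean if and only if $a<2\min(\nu,2)$.*

*(b) If $x_0$ is a corner, $\pi$ is implied by a bounded mean if and only if $a<2\min(\nu,1)$.*

*(c) If $\pi_m=\pi$, then for every fixed $\gamma>0$, $\ \log\big(1/\pi_{\gamma m}(B(x_0,r))\big)\sim\gamma^2r^{-a}$ as $r\to0$.*

| Kernel | Interior point | Corner |
|---|---|---|
| Matérn 1/2 | $a<1$ | $a<1$ |
| Matérn 3/2 | $a<3$ | $a<2$ |
| Matérn 5/2 and SE | $a<4$ | $a<2$ |

Table 1: Exponents that a bounded mean can express.

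Balls around $x_0$ have asymptotically the same rarity in cases (a) and (b), yet the thresholds differ when $\nu>1$. The reason is that an interior point can be compared with an average of points around it. This is why (1) ranges over mixtures.

## 6 CONCLUSION

The law of the maximizer determines the depth of a GP mean at every point, with leading constant one. This identifies the expert priors that a bounded mean can express. For standard kernels, decaying the mean by $\gamma$ tempers the belief with exponent $\gamma^2$.

These results concern the surrogate before it is conditioned on data, and their constants depend on the kernel and the dimension. We do not claim that the error terms are optimal. A natural next step is to follow the implied belief along the posterior of a BO run.

## REFERENCES

Anonymous. Incorporating expert priors into Bayesian optimization via dynamic mean decay. Manuscript under review.

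V. Bogachev. *Gaussian Measures*. AMS, 1998.

M. Cattaneo, G. Cox, M. Jansson, and K. Nagasawa. Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265, 2025.

K. Chiong, A. Galichon, and M. Shum. Duality in dynamic discrete-choice models. *Quantitative Economics*, 7, 2016.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

R. Dudley. Sample functions of the Gaussian process. *Annals of Probability*, 1, 1973.

X. Fernique. Évaluations de certaines fonctionnelles associées à des fonctions aléatoires gaussiennes. *Probability and Mathematical Statistics*, 2, 1981.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273, 2017.

V. J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60, 1993.

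C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter, and L. Nardi. πBO: Augmenting acquisition functions with user beliefs for Bayesian optimization. *ICLR*, 2022.

C. Hvarfner, F. Hutter, and L. Nardi. A general framework for user-guided Bayesian optimization. *ICLR*, 2024.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

C. Maddison, D. Tarlow, and T. Minka. A* sampling. *NeurIPS*, 2014.

A. Norets and S. Takahashi. On the surjectivity of the mapping between utilities and choice probabilities. *Quantitative Economics*, 4, 2013.

H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

P. Pérez-Aros, D. Salas, and E. Vilches. Determination of convex functions via subgradients of minimal norm. *Mathematical Programming*, 190, 2021.

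L. Pimentel. On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability*, 51, 2014.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

A. van der Vaart and H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36, 2008.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A GAUSSIAN TOOLS AND PROOF OF LEMMA 1

We use the following classical facts (Bogachev, 1998; Dudley, 1973).

**(G1) Borell's inequality.** The ball $\mathcal H_1$ is compact in $C(\mathcal X)$. If $\mathcal A$ is Borel and $\mathbb P(G\in\mathcal A)\ge\frac12$, then $\mathbb P(G\notin\mathcal A+t\mathcal H_1)\le\frac12e^{-t^2/2}$ for $t\ge0$.

**(G2) Cameron–Martin formula.** For $h\in\mathcal H$, the law of $G+h$ has a positive density $\ell_h$ with respect to that of $G$. Moreover, $\ell_h(G+h)=\exp(\|h\|Z+\|h\|^2/2)$ with $Z$ standard normal. For symmetric Borel $\mathcal A$,
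$$\mathbb P(G\in\mathcal A+h)\ge e^{-\|h\|^2/2}\,\mathbb P(G\in\mathcal A).$$

**(G3) Modulus of continuity.** Suppose that the increments of a centered GP on $\mathcal X$ have standard deviation $\varrho(x,y)\le C|x-y|^b$. Then it has a continuous version, whose increments over pairs with $\varrho\le\epsilon$ are almost surely $O(\epsilon\sqrt{\log(1/\epsilon)})$. An almost surely finite measurable seminorm of a GP has moments of all orders.

*Proof of Lemma 1.* Put $\phi(g)=\max(m+g)$ and fix $h\in\mathcal H$. The convex function $t\mapsto\phi(g+th)$ is differentiable outside a countable set. Where it is differentiable, $h$ is constant on the maximizers of $m+g+th$. By Fubini's theorem and (G2), $h$ is almost surely constant on the maximizers of $m+G$. Countably many functions $k(z,\cdot)$ separate points, so the maximizer is unique.

Now let $\pi$ be given. The cost $(g,x)\mapsto-g(x)$ is continuous on $C(\mathcal X)\times\mathcal X$ and is bounded in absolute value by the integrable function $\|g\|_\infty$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives a coupling $(G,Y)$ with $Y\sim\pi$ and a potential $\psi$ such that $m(x)=\inf_g\{\psi(g)-g(x)\}$ satisfies $m(Y)+G(Y)=\psi(G)\in\mathbb R$ almost surely. This $m$ is a mean, and $Y$ maximizes $m+G$. ∎

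Write $X(g)$ for the maximizer of $m+g$ when it is unique. By compactness and semicontinuity, maximizers of $m+g'$ tend to $X(g)$ as $g'\to g$ uniformly. Below we drop the subscript $m$ from $D$, $R$ and $\tau$. We repeatedly use that, if $y$ maximizes $m+g$, then
$$D(y)\le q(D)+g(y)-q(g)\quad\text{for every }q.\tag{4}$$

## B PROOF OF THEOREM 1

**Preliminaries.** Let $\rho(x,y)^2=2-2k(x,y)$. Since $k(x,\cdot)\in\mathcal H_1$,
$$\int\rho(x,z)^2\,q(dz)\le2\|\delta_x-q\|.\tag{5}$$
Let $L(g)=\sup_{x\ne y}|g(x)-g(y)|/\rho(x,y)^{4/5}$. By (G3), $L(G)$ has all moments. Fix $L_0$ such that the closed set $\mathcal A=\{L\le L_0\}$ has probability at least $\frac12$.

Hölder's inequality and (5) give a constant $C_1$ with the following property. If $\epsilon=\|\delta_x-q\|$, $g\in\mathcal A$, and $Y\sim q$ is coupled with $G$ in any way, then
$$|g(x)-q(g)|\le C_1\epsilon^{2/5},\qquad \mathbb E|G(Y)-G(x)|\le C_1\epsilon^{2/5}.\tag{6}$$

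For a sufficiently large constant $C_2$, define
$$a_j=\sup_{0\le\epsilon\le2}\big\{(5j-\eta j^2)\epsilon+C_1\epsilon^{2/5}\big\},\qquad e_j=a_j+C_2j^2e^{-j^2/2},\qquad \Sigma_j=\sum_{i=1}^je_i.$$
For $j\le10/\eta$ we have $a_j\le10j+2C_1$. For larger $j$,
$$a_j\le\sup_{\epsilon\ge0}\big\{C_1\epsilon^{2/5}-\eta j^2\epsilon/2\big\}\le C(\eta j^2)^{-2/3}.$$
Hence $\Sigma_j\le C\eta^{-2}$ for all $j$.

**Lower bound on the depth.** We prove by induction that
$$(1-\eta)V_j\le D+\Sigma_j.\tag{7}$$
This is clear for $j=0$. Let $j\ge1$, fix $x$ with $D(x)<\infty$, and put $t=j^2-j$.

Choose $h$ to maximize $h(x)-\mathbb E\phi(G+h)$ over the compact set $t\mathcal H_1$. Let $Y=X(G+h)$, let $q$ be its law, and put $\epsilon=\|\delta_x-q\|$.

For $v\in\mathcal H$ and $\theta>0$, the quotient $(\phi(G+h+\theta v)-\phi(G+h))/\theta$ lies between $v(Y)$ and the value of $v$ at a maximizer of $m+G+h+\theta v$. By dominated convergence, its expectation tends to $q(v)$ as $\theta\downarrow0$. The optimality of $h$ therefore gives $h'(x)-q(h')\le h(x)-q(h)$ for all $h'\in t\mathcal H_1$. In other words,
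$$h(x)-q(h)=t\epsilon .$$
Since $Y$ is a maximizer, $D(Y)+h(x)-h(Y)\le D(x)+G(Y)-G(x)$. Taking expectations and using (6),
$$q(D)+t\epsilon\le D(x)+C_1\epsilon^{2/5}.\tag{8}$$
Comparing $Y$ with a maximizer of $m$ also gives $q(D)\le2\mathbb E\|G\|_\infty+2t$.

We now truncate $q$ so that it is admissible in (1). With $Z$ from (G2), let $\mu$ be the law of $Y$ given $Z\le j$. Put $p=\mathbb P(Z>j)\le\min(\frac16,e^{-j^2/2})$. On $\{Z\le j\}$,
$$\ell_h(G+h)\le e^{tj+t^2/2}=e^{(j^4-j^2)/2}.$$
A change of measure gives
$$\mu\le(1-p)^{-1}e^{(j^4-j^2)/2}\pi\le e^{j^4/2}\pi.$$
Moreover, $\mu(D)\le(1+2p)\,q(D)$ and $\|\mu-q\|\le2p$. Use $\mu$ in (1), then the induction hypothesis, then (8):
$$\begin{aligned}(1-\eta)V_j(x)&\le q(D)+(1-\eta)j^2\epsilon+Cj^2p+\Sigma_{j-1}\\&\le D(x)+(j-\eta j^2)\epsilon+C_1\epsilon^{2/5}+Cj^2p+\Sigma_{j-1}\\&\le D(x)+\Sigma_j.\end{aligned}$$
This proves (7), and taking the supremum over $j$ gives the lower bound.

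**Upper bound on the depth.** Put $T_j=(1+\eta)j^2$ and
$$U_j(x)=\inf_q\big\{q(D)+T_j\|\delta_x-q\|\big\}.$$
These functions are finite and continuous, and $U_0=0$. We claim that, for $j\ge1$,
$$\mu(D)\le\mu(U_{j-1})+e_j\qquad\text{whenever }\mu\le e^{j^4/2}\pi.\tag{9}$$

Let $\mathbb Q$ have density $\frac{d\mu}{d\pi}(X(g))$ with respect to the law of $G$. Under $\mathbb Q$, the maximizer $X(g)$ has law $\mu$. Let $\zeta(g)=\min\{t\ge0:g\in\mathcal A+t\mathcal H_1\}$. By (G1), for $u\ge0$,
$$\mathbb Q(\zeta>j^2+u)\le e^{j^4/2}e^{-(j^2+u)^2/2}\le e^{-u^2/2}.$$
Thus $\mathbb E_{\mathbb Q}(\zeta-j^2-j)_+\le e^{-j^2/2}$.

Let $y=X(g)$, let $q$ be arbitrary, and put $\epsilon=\|\delta_y-q\|$. Decompose $g$ as an element of $\mathcal A$ plus an RKHS function of norm at most $\zeta(g)$. By (4) and (6),
$$D(y)\le q(D)+\zeta(g)\epsilon+C_1\epsilon^{2/5}.$$
Since $j^2+j-T_{j-1}\le5j-\eta j^2$ and $\epsilon\le2$, it follows that
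$$D(y)\le q(D)+T_{j-1}\epsilon+a_j+2(\zeta(g)-j^2-j)_+ .$$
Take the infimum over $q$ and integrate under $\mathbb Q$. This proves (9).

By (9), every $\mu$ admissible in (1) satisfies $U_j(x)\le\mu(U_{j-1})+T_j\|\delta_x-\mu\|+e_j$. Induction gives
$$U_j(x)\le(1+\eta)V_j(x)+\Sigma_j\le(1+\eta)\Gamma_\pi(x)+C\eta^{-2}=:M.$$
Suppose that $M<\infty$, and choose $q_j$ with $q_j(D)+T_j\|\delta_x-q_j\|\le M+1/j$. Then $\|\delta_x-q_j\|\to0$, so $q_j\to\delta_x$ weakly by (5). As $D$ is nonnegative and lower semicontinuous,
$$D(x)\le\liminf_jq_j(D)\le M.$$

Choosing $\eta=(2+\Gamma_\pi(x))^{-1/3}$ gives the stated error term. The criterion for bounded means follows from the two bounds and Lemma 1. ∎

## C PROOF OF THEOREM 2

### C.1 Properties of Standard Kernels

The spectral density $\mathsf S(\xi)$ of a Matérn kernel is comparable to $(1+\|\xi\|_2^2)^{-\nu-d/2}$. For the SE kernel it is Gaussian. Put $\omega(r)=r^s\log(e/r)$, and let $y\in\mathcal X$ and $r\in(0,1]$.

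**(K1)** *There is $b_{y,r}\in\mathcal H$ with $\|b_{y,r}\|\le Cr^{-s}$ such that $b_{y,r}(y)-b_{y,r}(z)\ge\mathbf 1\{|z-y|\ge r\}$ for all $z$.*

For $\nu\le2$, rescale a fixed smooth bump of height one to radius $r$ and center it at $y$. Its Sobolev norm of order $\nu+d/2$ is $O(r^{-\nu})$. For $\nu>2$, low frequencies give
$$1-k(y,z)=\int\big(1-\cos\xi\cdot(y-z)\big)\mathsf S(\xi)\,d\xi\ge c|y-z|^2,$$
and we take $b_{y,r}=k(y,\cdot)/(cr^2)$.

**(K2)** *There is $p_{y,r}\in\mathcal H$ with $\|p_{y,r}\|\le C\log^2(e/r)$ such that $p_{y,r}(y)-p_{y,r}(z)\ge\omega(|z-y|)$ whenever $|z-y|\ge r$.*

Let $J\ge1$ be least with $2^{-J}\le r$, and take a large constant multiple of $\sum_{j=1}^Jj2^{-js}b_{y,2^{-j}}$. Its norm is $O(J^2)$. Every term is largest at $y$. When $2^{-j}\le|z-y|\le2^{1-j}$, the $j$-th term alone gives the required difference.

**(K3)** Write $g'=\nabla g$ if $\nu>1$ and $g'=0$ if $\nu\le1$. Define the seminorm
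$$N(g)=\sup_y|g'(y)|+\sup_{y\ne z}\frac{|g(z)-g(y)-g'(y)\cdot(z-y)|}{\omega(|z-y|)}.$$
*Then $N(G)<\infty$ almost surely, and $N(h)\le C\|h\|$ on $\mathcal H$.*

For $\nu\le1$, increments of $G$ at distance $r$ have variance at most
$$C\int\min(1,r^2\|\xi\|_2^2)\,\mathsf S(\xi)\,d\xi\le Cr^{2s}\log(e/r).$$
For $\nu>1$, inserting the factor $\|\xi\|_2^2$ bounds the variance of increments of $\partial_iG$ by $Cr^{2s-2}\log(e/r)$. Apply (G3), and in the second case integrate along a segment. The bound on $\mathcal H$ follows from the same variances and the Cauchy–Schwarz inequality.

Fix $N_*$ with $\mathbb P(N(G)\le N_*)\ge\frac12$.

**(K4)** *If $\nu>1$, then for each $v\in\mathbb R^d$ there is $h_{y,v}\in\mathcal H$ with $\nabla h_{y,v}(y)=v$ and $\|h_{y,v}\|\le C|v|$. For every $\nu$, there is a constant $N_1$ such that the symmetric set*
$$\mathcal A_{y,r}=\{g:\ N(g)\le N_1,\ |g'(y)|\le r\}$$
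*has probability at least $cr^d$.*

For $\nu\le1$, take $N_1=N_*$. For $\nu>1$, we have $\nabla G(y)\sim\mathcal N(0,c_0I)$ with $c_0>0$, and we set $h_{y,v}=c_0^{-1}v\cdot\nabla_yk(y,\cdot)$. The residual $G_0=G-h_{y,\nabla G(y)}$ is independent of $\nabla G(y)$, and $N(G_0)\le CN(G)$. The event $\{N(G_0)\le CN_*,\ |\nabla G(y)|\le r\}$ therefore has probability at least $cr^d$. On this event, $N(G)$ is bounded by a constant.

### C.2 Comparing Rarity with Steering Cost

**First inequality in (2).** Suppose that $y\in S$ maximizes $m+h$. For $g\in\mathcal A_{y,r}$ and $|z-y|\ge r$,
$$g(z)-g(y)\le N_1\omega(|z-y|)+d\,r|z-y|\le(N_1+d)\,\omega(|z-y|).$$
Put $\tilde h=h+(N_1+d+1)p_{y,r}$. By (K2), every maximizer of $m+g+\tilde h$ lies in $B(y,r)\subset S^r$. By (G2) and (K4),
$$\pi_m(S^r)\ge\mathbb P(G\in\mathcal A_{y,r}+\tilde h)\ge cr^de^{-\|\tilde h\|^2/2}.$$
Hence $R(S^r)\le\|h\|+C\log^2(e/r)$. Take the infimum over $h$.

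**Second inequality in (2).** Suppose that $t=R(S)<\infty$. By (G1), $G$ lies outside $\{N\le N_*\}+t\mathcal H_1$ with probability at most $\frac12\pi_m(S)$. So there are $g$ and $h$, with $N(g)\le N_*$ and $\|h\|\le t$, such that $m+g+h$ is maximized at some $y\in S$.

Let $h_1=h_{y,\nabla g(y)}$ if $\nu>1$, and $h_1=0$ otherwise. Then $\|h_1\|\le C$, $(h_1-g)'(y)=0$, and $N(h_1-g)\le C_3$ for a constant $C_3$. Write
$$m+h+h_1+(C_3+1)p_{y,r}=(m+g+h)+\big[(h_1-g)+(C_3+1)p_{y,r}\big].$$
The first term on the right is largest at $y$. The bracket is strictly smaller at every $z$ with $|z-y|\ge r$ than at $y$. All maximizers therefore lie in $S^r$, and $\tau(S^r)\le t+C\log^2(e/r)$.

**Proof of (3).** By (2) and homogeneity,
$$R_{\gamma m}(S^{2r})\le\gamma\tau_m(S^r)+E(r)\le\gamma R_m(S)+(1+\gamma)E(r),$$
$$\gamma R_m(S^{2r})\le\tau_{\gamma m}(S^r)+\gamma E(r)\le R_{\gamma m}(S)+(1+\gamma)E(r).\qquad∎$$

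## D PROOF OF THEOREM 3

Let $M_j=\min_{B(x,2^{-j})}D$. Then $M_0=0$, and $M_j\uparrow D(x)$ by lower semicontinuity. In each part we may assume that the right side is finite.

**Part (a).** Put $\Delta_j=M_j-M_{j-1}$. Fix $J\ge2$, let $y$ attain $M_J$, and set
$$h=\sum_{j=1}^J\Delta_j\,b_{y,2^{-j-1}}.$$
If $z\notin B(x,2^{1-J})$, then $2^{-i}<|z-x|\le2^{1-i}$ for some $1\le i<J$. Thus $|z-y|\ge2^{-i-1}$, and (K1) gives
$$h(y)-h(z)\ge\sum_{j=i}^J\Delta_j=M_J-M_{i-1}\ge D(y)-D(z).$$
So $m+h$ has a maximizer in $B(x,2^{1-J})$. By (2),
$$R\big(B(x,2^{2-J})\big)\le C\sum_{j=1}^J2^{js}\Delta_j+CJ^2.$$
Multiply by $2^{-Js}$ and sum over $J\ge2$. Since $\sum_j\Delta_j=D(x)$, this proves (a).

**Part (b).** The spectral representation gives $\rho(y,z)\le C|y-z|^\beta$. Let $y\in B(x,2^{-j})$ maximize $m+h$, and let $z$ attain $M_{j-1}$. Inequality (4) with $q=\delta_z$ gives $M_j\le M_{j-1}+C2^{-j\beta}\|h\|$. Taking the infimum over $h$ and using (2),
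$$M_j\le M_{j-1}+C2^{-j\beta}\Big(R\big(B(x,2^{-j-1})\big)+j^2\Big).$$
Sum over $j\ge1$.

**Part (c).** Suppose that $q$ has barycenter $y'$ and is supported within distance $6r$ of $y'$. The linear term in the expansion of $e^{i\xi\cdot z}$ around $y'$ integrates to zero, so
$$\|\delta_{y'}-q\|^2\le C\int\min(1,r^4\|\xi\|_2^4)\,\mathsf S(\xi)\,d\xi\le Cr^{2\beta}.\tag{10}$$
Fix $j_0$ with $6\cdot2^{-j_0}\le r_0$. For $j\ge j_0$ and $r=2^{-j}$, define
$$M_j^*=\sup_{y\in B(x,3r)}\ \min_{B(y,r)}D,\qquad \tau_j^*=\sup_{y\in B(x,3r)}\tau\big(B(y,r)\big).$$
A maximizer of $m+h$ has depth at most $2\|h\|$. Hence $M^*_{j_0}\le2\tau^*_{j_0}$.

Let $j>j_0$ and $y\in B(x,3r)$, and suppose that $y'\in B(y,r)$ maximizes $m+h$. For each $\sigma\in\{\pm1\}^d$, the point $y+3r\sigma$ lies in $B(x,6r)$. So there is $z_\sigma\in B(y+3r\sigma,2r)$ with $D(z_\sigma)\le M^*_{j-1}$.

Each $z_\sigma-y'$ lies in the closed orthant with signs $\sigma$ and has norm at most $6r$. No linear functional is negative on all these vectors, so $y'$ is the barycenter of some $q$ supported on the points $z_\sigma$. By (4) and (10), $D(y')\le M^*_{j-1}+Cr^\beta\|h\|$. Therefore
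$$M_j^*\le M^*_{j-1}+C2^{-j\beta}\tau_j^*.$$
By (2),
$$\tau_j^*\le\sup_{y\in B(x,6\cdot2^{-j-1})}R\big(B(y,2^{-j-1})\big)+Cj^2.$$
Summing over $j$ and using $M_j\le M_j^*$ proves (c). ∎

## E PROOFS FOR THE EXAMPLES

*Proof of Corollary 1.* Let $w\le1$. The normalizing integral lies between $cw^d$ and $1$, and a ball of radius $r\le1$ has volume at least $r^d$. Hence
$$R(B(x,r))\le C/w+C\sqrt{\log(e/r)},$$
and Theorem 3(b) gives $\sup D\le C/w$.

Some corner $x$ has $|x-x_0|\ge\frac12$. For this corner, $\pi_m(B(x,\frac14))\le Cw^{-d}e^{-1/(32w^2)}$. Theorem 3(a) gives $D(x)\ge c/w$ for small $w$. ∎

*Proof of Corollary 2.* Here constants may depend on $a$ and $x_0$. Let $m$ be any mean with $\pi_m=\pi$, which exists by Lemma 1. We record three estimates.

First, at least half the volume of any ball $B(y,r)$ lies outside $B(x_0,r/4)$, so
$$R(B(y,r))\le Cr^{-a/2}\qquad(y\in\mathcal X,\ r\le1).\tag{11}$$
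Second, for $y$ outside a fixed neighborhood of $x_0$,
$$R(B(y,r))\le C\sqrt{\log(e/r)}.\tag{12}$$
Third, $\pi(B(x_0,r))\le Ce^{-r^{-a}}$, while the shell $r-r^2\le|x-x_0|\le r$ has volume at least $cr^{d+1}$ for small $r$. Thus
$$R(B(x_0,r))\sim\sqrt2\,r^{-a/2}\qquad(r\to0).\tag{13}$$

**Part (a).** If $a\ge2s$, then (13) gives $W_s(x_0)=\infty$, so $D(x_0)=\infty$ by Theorem 3(a). If $a<2s$, apply Theorem 3(c) with an admissible $\beta>a/2$. By (11), $D$ is bounded near $x_0$. Elsewhere it is bounded by (12) and Theorem 3(b).

**Part (b).** If $a<2\min(\nu,1)$, use (11) and Theorem 3(b) with an admissible $\beta>a/2$. If $\nu\le1$ and $a\ge2\nu$, use (13) and Theorem 3(a). It remains to treat $\nu>1$ and $a\ge2$. By symmetry, take $x_0=0$.

Let $v=k(0,\cdot)-\theta h_{0,\mathbf 1}$, with $h_{0,\mathbf 1}$ from (K4) and $\theta>0$. Near the origin, $h_{0,\mathbf 1}(z)-h_{0,\mathbf 1}(0)\ge|z|/2$ on $\mathcal X$. Away from the origin, $1-k(0,z)$ is bounded below by a positive constant. So for small $\theta$,
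$$v(0)-v(z)\ge c|z|\qquad(z\in\mathcal X).$$

For each integer $t\ge0$, let $y_t$ maximize $m+tv$. Equivalently, $y_t$ attains
$$F(t)=\min_z\big\{D(z)+t(v(0)-v(z))\big\}\in[0,D(0)].$$
Using $y_t$ in the definition of $F(t-1)$ gives $F(t)-F(t-1)\ge c|y_t|$. Hence $D(0)\ge c\sum_{t\ge1}|y_t|$.

By (2) and (13), $\tau(B(0,r))\ge c/r$ for small $r$. On the other hand, $\tau(B(0,r))\le t\|v\|$ whenever $r\ge|y_t|$. Therefore $|y_t|\ge c/t$ for large $t$, and $D(0)=\infty$.

**Part (c).** Apply (3) with $r^2$ in place of $r$. For small $r$,
$$\begin{aligned}R_{\gamma m}\big(B(x_0,r)\big)&\le\gamma R_m\big(B(x_0,r-2r^2)\big)+(1+\gamma)E(r^2),\\ R_{\gamma m}\big(B(x_0,r)\big)&\ge\gamma R_m\big(B(x_0,r+2r^2)\big)-(1+\gamma)E(r^2).\end{aligned}$$
By (13), both right sides are asymptotic to $\gamma\sqrt2\,r^{-a/2}$. Squaring and dividing by two proves (c). ∎
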